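# THE MEMORY NEEDED FOR ONE IN-CONTEXT PREDICTION: A RATE–DISTORTION LAW FOR ONE-PASS NOISY POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polynomial of degree $p$ in $d$ variables has $N=\Theta(d^p)$ coefficients, yet a kernel average predicts its value at a given query without storing any of them. What is lost by not storing the task? We answer this for predictors that see the query first, read $n$ examples once, and keep $S$ bits between examples, with unrestricted computation. The degree is fixed, the inputs are Gaussian, and the labels carry Gaussian noise of fixed variance $\sigma^2>0$. The coefficients are i.i.d., with finite moments and a positive smooth density of finite Fisher information. If $S/N\to\beta\in(0,\infty)$ and $N\log d\ll n\le d^{O(1)}$, the optimal mean squared error is
$$(1+o(1))\,\big(\sigma^2+D(\beta)\big)\,N/n,$$
where $D$ is Shannon's distortion–rate function of one coefficient. Thus the best use of memory for a single known query is to compress the whole task, and whatever is not stored acts as label noise. For Gaussian coefficients and $\Omega(N)\le n\le d^{O(1)}$, we also show that a shrunken kernel average, which needs $O(\log d)$ bits, is asymptotically optimal among all one-pass predictors with $o(N+N^2\log d/n)$ bits.

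## 1 INTRODUCTION

A model that learns in context must carry what it needs from the examples in its internal state. Regression prompts make this requirement measurable (Garg et al., 2022). Polynomial tasks are a useful test, because a task can be much larger than any one example (Sun et al., 2026).

Anonymous (2026) showed that three bilinear Transformer blocks of width $O(d)$ can predict quadratic tasks with $\Theta(d^2)$ coefficients. Their circuit evaluates a label-weighted kernel average, and they conclude that one prediction can need far less state than the task itself. They also observe that this average leaves statistical information unused. Together these observations raise a question that does not depend on an architecture: is the unused information the necessary price of not storing the task?

We study this question for one-pass predictors with $S$ bits of state. The query is available throughout at no cost, and the update rule is arbitrary. The model covers finite-precision recurrent networks, state-space models and causal linear attention of any depth, even when the query opens the prompt. We use Gaussian inputs, a fixed degree, independent smoothly distributed coefficients, and Gaussian label noise of any fixed positive variance.

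Counting outputs says little here, since the output is one number and $O(\log d)$ bits already give error of order $N/n$. A larger memory could hold raw examples or statistics tailored to the query. It could also be rewritten many times, so that every coefficient is known precisely at some moment. A lower bound must cover all these strategies, and it must identify the constant in front of $N/n$.

We determine that constant. With $\beta$ bits per coefficient and $N\log d\ll n\le d^{O(1)}$, it is $\sigma^2+D(\beta)$. For Gaussian coefficients this equals $\sigma^2+4^{-\beta}$.

The upper bound stores a compressed task and averages the residuals. The lower bound splits each example into a record and a Gaussian vector that is independent of the task. Given the records, the predictor is a streaming algorithm on pure noise, and it cannot retain long sums of that noise. This identifies a statistic that is invisible to the memory. Removing it from the likelihood score leaves the Fisher information of a model with noise variance $\sigma^2+D(\beta)$.

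**Our contributions.** All results concern the one-pass noisy model of Section 2.

- **An exact memory–risk law.** The optimal risk is asymptotic to $(\sigma^2+D(\beta))N/n$ in the range above. The lower bound holds at every context length (Theorem 3.1).
- **Optimality of kernel averaging.** For Gaussian coefficients and $\Omega(N)\le n\le d^{O(1)}$, increasing the memory from order $\log d$ to $o(N+N^2\log d/n)$ bits gains nothing to first order. This threshold has the right order when $n/N$ exceeds a constant (Theorem 3.2 and Corollary 3.3).
- **A Fisher-information bound for finite memory.** The unstored part of the task acts as noise even for an observer who is told the whole task afterwards (Proposition 4.2).

### 1.1 Related work

**State in nonlinear in-context learning.** Our starting point is Anonymous (2026). We keep their raw-monomial task model and projection-kernel estimator, allow any fixed degree, and add label noise. Their lower bound concerns token width in two blocks of one architecture, following the one-block bound of Sun et al. (2026). Ours concerns total state in every one-pass computation. It does not cover general noncausal Transformers, which revisit the context in each layer. Arora et al. (2024) show that prompt order changes the memory that recurrent models need for recall. Remark 3.4 quantifies this effect for regression.

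**Learning with bounded memory.** Memory–sample tradeoffs are known for sparse regression (Steinhardt & Duchi, 2015), parity learning (Raz, 2016), and high-accuracy linear regression (Sharan et al., 2019; OpenAI, 2026). Dagan et al. (2019) and Quan & Lin (2022) study the space needed to fit linear and nonparametric models in one pass. These results concern learning a whole predictor and give orders of magnitude. Zhu & Lafferty (2014) obtain exact constants when a whole estimate must be quantized, in which case distortion is an error floor. Here the target is a known scalar functional, and distortion enters the asymptotic variance. We know of no earlier determination of this variance.

**Sources of the techniques.** Combining the van Trees inequality (Gill & Levit, 1995) with a bound on the Fisher information of messages follows Barnes et al. (2020). Lemma 4.4 is a Gaussian vector analogue of the logarithmic lower bounds for the coin problem of Braverman et al. (2020); we prove the form we need. Lemma 4.5 uses an increment argument of the kind found in Tao (2006). The upper bound combines source coding (Shannon, 1959; Berger, 1971) with a learned control variate (Oates et al., 2017).

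## 2 PROBLEM SETUP

### 2.1 Polynomial task distribution

Fix $p\ge1$ and $\sigma>0$. Let $\phi(x)\in\mathbb R^N$ list the $N=\binom{d+p}{p}$ monomials of degree at most $p$. Let $\mu$ be a fixed law on $\mathbb R$ with mean zero, variance one, all moments finite, and a positive $C^1$ density with finite Fisher information $J_\mu$. Independently sample
$$\theta\sim\mu^{\otimes N},\qquad x_1,\dots,x_n,q\sim\mathcal N(0,I_d),\qquad \xi_1,\dots,\xi_n\sim\mathcal N(0,1),$$
and set
$$f_\theta(x)=N^{-1/2}\theta^\top\phi(x),\qquad y_i=f_\theta(x_i)+\sigma\xi_i. \tag{1}$$
The *Gaussian case* is $\mu=\mathcal N(0,1)$, for which $J_\mu=1$.

The $\binom dp$ products of $p$ distinct coordinates are orthonormal and are orthogonal to all other entries of $\phi$. We call them the *leading monomials*. The other monomials contribute $O(1/d)$ to $\mathbb Ef_\theta(q)^2$, so this second moment is $1+O(1/d)$.

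### 2.2 One-pass predictors

An *$S$-bit predictor* has states $M_0,\dots,M_n\in\{0,1\}^S$, with $M_0$ fixed, and computes
$$M_i=U_i(M_{i-1},x_i,y_i,q,\omega),\qquad \widehat y=U(M_n,q,\omega). \tag{2}$$
Here $\omega$ is an independent random seed. The maps are arbitrary measurable functions and may depend on all problem parameters. The query, the seed and the time index do not count toward $S$.

For example, a causal linear-attention network with $L$ layers, each keeping a $w\times w$ state at $b$ bits per entry, is a predictor with $S=Lw^2b$. Its feed-forward maps are unrestricted.

### 2.3 Risk and memory complexity

Let $\mathcal R^\star(d,n,S)$ be the infimum of $\mathbb E(\widehat y-f_\theta(q))^2$ over $S$-bit predictors. The memory needed for variance constant $v$ is
$$S^\star(d,n,v)=\min\{S:\mathcal R^\star(d,n,S)\le vN/n\}.$$

Mutual information $\mathsf I$ and entropy $\mathsf H$ are measured in nats. The distortion–rate function at $\beta$ bits is
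$$D(\beta)=\inf\{\mathbb E(T-\widehat T)^2:\ T\sim\mu,\ \mathsf I(T;\widehat T)\le\beta\log2\}.$$
It is continuous and nonincreasing, with $D(0)=1$. In the Gaussian case $D(\beta)=4^{-\beta}$.

We use both halves of Shannon's theorem (Berger, 1971). An estimate of $r$ i.i.d. coefficients that shares at most $r\beta$ bits of information with them has expected squared error at least $rD(\beta)$. Conversely, for $\beta>0$, codebooks of $2^{\lfloor r\beta\rfloor}$ points achieve $r(D(\beta)+o(1))$ as $r\to\infty$.

Unless stated otherwise, limits are taken as $d\to\infty$, with $n$ and $S$ depending on $d$. Constants $C$ may depend on $p,\sigma,\mu$.

## 3 THE RATE–DISTORTION LAW

We first state the results. Sections 4 and 5 prove the two sides of the law, and Section 6 treats shorter contexts.

**Theorem 3.1** (Rate–distortion law). *Under (1)–(2), suppose that $S/N\to\beta\in[0,\infty)$.*

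1. *For every sequence of context lengths,*
$$\mathcal R^\star(d,n,S)\ge(1-o(1))\left(J_\mu+\frac{n}{N(\sigma^2+D(\beta))}\right)^{-1}. \tag{3}$$
2. *If $\beta>0$, $n/(N\log d)\to\infty$ and $n\le d^{O(1)}$, then*
$$\mathcal R^\star(d,n,S)=(1+o(1))\big(\sigma^2+D(\beta)\big)\frac Nn. \tag{4}$$

Let $K(x,q)=\sum_{|\alpha|\le p}H_\alpha(x)H_\alpha(q)$, where the $H_\alpha$ are the orthonormal Hermite polynomials. For $p=2$ this is the kernel evaluated by the circuit of Anonymous (2026).

**Theorem 3.2** (Optimality of kernel averaging). *In the Gaussian case, suppose that $\Omega(N)\le n\le d^{O(1)}$ and $S=o(N+N^2\log d/n)$. Then*
$$\mathcal R^\star(d,n,S)\ge(1-o(1))\frac{(1+\sigma^2)N}{n+(1+\sigma^2)N}. \tag{5}$$
*This risk is attained, up to a factor $1+o(1)$, by an $O(\log d)$-bit implementation of*
$$\widehat y=\frac1{n+(1+\sigma^2)N}\sum_{i=1}^ny_iK(x_i,q). \tag{6}$$

**Corollary 3.3** (Memory threshold). *In the Gaussian case, fix $v\in(\sigma^2,1+\sigma^2)$. There is a constant $C_0$ such that, for $C_0N\le n\le d^{O(1)}$,*
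$$S^\star(d,n,v)=\Theta\!\left(N+\frac{N^2\log d}{n}\right).$$
*For fixed $v>1+\sigma^2$ and $N\le n\le d^{O(1)}$, one has $S^\star(d,n,v)=O(\log d)$.*

The required memory therefore jumps from logarithmic to at least the order of the task dimension at the variance of the kernel average. For Gaussian coefficients and $N\ll n\le d^{O(1)}$, the results read as follows.

| Memory | Context length | Limit of $n\mathcal R^\star/N$ |
|---|---|---|
| $\log d\ll S\ll N$ | any in this range | $\sigma^2+1$ |
| $S\sim\beta N$ | $n\ll N\log d$ | $\sigma^2+1$ |
| $S\sim\beta N$ | $n\gg N\log d$ | $\sigma^2+4^{-\beta}$ |

### 3.1 How stored coefficients reduce variance

Suppose that the memory holds a polynomial $\widehat f$ of degree at most $p$. With $n'$ fresh examples and one accumulator, the predictor can form
$$\widehat y=\widehat f(q)+\frac1{n'}\sum_i\big(y_i-\widehat f(x_i)\big)K(x_i,q). \tag{7}$$
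This is unbiased for every $\widehat f$. Its variance is about $(\sigma^2+\|f_\theta-\widehat f\|_{L^2}^2)N/n'$, and a good code makes the squared norm close to $D(\beta)$.

A competing strategy stores the vector $\sum_iK(x_i,q)\phi(x_i)$ and corrects the average later, as coefficients become known. The lower bound shows that running sums are too expensive for this to help. Each one costs order $\log d$ bits, whereas a finished coefficient costs a constant number.

**Remark 3.4** (Why the position of the query matters). If the updates cannot see the query, projecting the output function onto the leading monomials gives an $S$-bit description of their coefficients. Shannon's converse then gives risk at least $D(\beta)-o(1)$ for every $n$. In the range of (4), showing the query first turns this floor into the term $D(\beta)N/n$.

## 4 WHY THE UNSTORED TASK ACTS AS NOISE

### 4.1 Reduction to one block of examples

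Fix an integer $k\ge p$, which will tend to infinity after $d$. Choose $k$ disjoint groups of $\lfloor d/k\rfloor$ input coordinates. Let $\psi(x)\in\mathbb R^{N'}$ list the products of $p$ coordinates from $p$ different groups. Then
$$N'/N\to\kappa:=\prod_{r=0}^{p-1}(1-r/k).$$
Let $\vartheta$ list the corresponding entries of $\theta/\sqrt N$, and write $\psi_v(x)=\langle v,\psi(x)\rangle$.

Let $x^{(j)}$ denote the coordinates in group $j$, and let $P_j$ project onto the monomials that use this group. Let $\Delta_j(x)$ be the Jacobian of $\psi$ with respect to $x^{(j)}$. It does not depend on $x^{(j)}$, and
$$P_j\psi(x)=\Delta_j(x)x^{(j)},\quad \mathbb E\Delta_j\Delta_j^\top=P_j,\quad \sum_jP_j=pI,\quad \operatorname{rank}P_j=pN'/k. \tag{8}$$

Condition on the query, the seed and all remaining coefficients. The known part of each label can be absorbed into the update maps. We obtain a deterministic $S$-bit predictor for the model
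$$y_i=\psi_\vartheta(x_i)+\sigma\xi_i.$$
Its target is $\|\psi(q)\|\langle u,\vartheta\rangle$, where $u=\psi(q)/\|\psi(q)\|$. All lower-bound arguments take place in this conditional model. Their error terms are uniform over the predictor, the unit vector $u$, and the position in the stream.

The score of one example in direction $u$ is $s_i=\psi_u(x_i)\xi_i/\sigma$. The score of the final state is $\mathbb E[\sum_is_i\mid\vartheta,M_n]$. The prior has Fisher information $NJ_\mu$ in direction $u$. The van Trees inequality therefore gives, for every estimate $\widehat t(M_n)$,
$$\mathbb E(\widehat t-\langle u,\vartheta\rangle)^2\ge\Big(NJ_\mu+\big\|\mathbb E[\textstyle\sum_is_i\mid\vartheta,M_n]\big\|_{L^2}^2\Big)^{-1}. \tag{9}$$

**Lemma 4.1** (Cutting the stream). *Let finite-valued states evolve by $M_i=U_i(M_{i-1},z_i)$ from a fixed $M_0$, with independent inputs $z_i$. Let $v_i=v_i(z_i)$ be centered square-integrable vectors. Write $v_{(s,t]}=\sum_{s<i\le t}v_i$ and*
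$$Q(s,t)=\mathbb E\big\|\mathbb E[v_{(s,t]}\mid M_s,M_t]\big\|^2.$$
*For $s<r<t$,*
$$Q(s,t)\le Q(s,r)+Q(r,t),\qquad \mathbb E\big\|\mathbb E[v_{(r,t]}\mid M_s,M_t]\big\|^2\le Q(r,t).$$

*Proof.* Specifying $M_s,M_r,M_t$ imposes separate conditions on $z_{\le s}$, $z_{(s,r]}$ and $z_{(r,t]}$. Given these three states, the conditional mean of each partial sum therefore equals its conditional mean given its own two endpoint states. The second of these means is centered given $(M_s,M_r)$, so the two are orthogonal. Jensen's inequality gives both claims. □

Cut the stream into blocks of length
$$m=\lceil d^{\,p-1/4}\rceil=o(N),$$
padding the last block with ignored examples. For a block with initial state $M$ and final state $M'$, number its examples $1,\dots,m$ and put
$$J_{\rm block}=\big\|\mathbb E[\textstyle\sum_{i\le m}s_i\mid\vartheta,M,M']\big\|_{L^2}^2.$$
We bound this quantity under the following hypothesis.

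> **(H)** $S=o(N\log d)$, and either $S\le(\beta+o(1))N$, or else $\beta=0$ and $\mathsf I(\vartheta;M)=o(N)$.

**Proposition 4.2** (Information in one block). *Under (H),*
$$\frac{J_{\rm block}}m\le\frac1{\sigma^2+\kappa D(\beta/\kappa)}+\frac C{\sqrt k}+o(1),$$
*where $C$ does not depend on $k$.*

*Proof of Theorem 3.1(1).* Apply Lemma 4.1 conditionally on $\vartheta$ to the Fisher information in (9). Since $\mathbb E\|\psi(q)\|^2=N'$,
$$\mathcal R^\star\ge\frac{N'}{NJ_\mu+(n+m)\left[(\sigma^2+\kappa D(\beta/\kappa))^{-1}+C/\sqrt k+o(1)\right]}. \tag{10}$$
Let $d\to\infty$ and then $k\to\infty$. We have $m=o(N)$ and $\kappa\to1$, and $D$ is continuous. This gives (3). □

### 4.2 Three ingredients

The examples depend on the task, so the memory and the task are not independent. The first lemma isolates a part of each example that is independent of the task. It relies on the label noise.

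**Lemma 4.3** (A free Gaussian component). *Fix a group $j$. For one example, put*
$$a=\Delta_j(x)^\top\vartheta,\qquad e=\mathbf 1\{\|a\|^2\le2\},\qquad \tau=\frac{\sigma^2}{2\sigma^2+4}.$$
*The example can be generated from a record $R$ and a standard Gaussian vector $G$, independent of $(\vartheta,R)$, with the following properties.*

1. *The record contains $e$, $y$ and the coordinates outside group $j$. The example is a fixed function of $(R,G)$.*
2. *$e\,\mathbb E[G\mid\vartheta,x,y]=e\sqrt\tau\,(x^{(j)}-a\xi/\sigma)$.*
3. *For a fixed law $\nu$, one has $\mathbb E\,\mathrm{KL}(P_{R\mid\vartheta}\|\nu)\le C$.*

The second lemma says that $o(N\log d)$ bits retain a vanishing fraction of an $N$-dimensional sum taken over polynomially many steps.

**Lemma 4.4** (Long sums are forgotten). *Let an $S$-bit algorithm with fixed initial state read independent standard Gaussian vectors $G_1,\dots,G_m$. Let $A_i$ be fixed matrices with at most $N$ rows. Suppose that $m\ge4m_1$ for a positive integer $m_1$, and that*
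$$\Big\|\sum_{s<i\le t}A_iA_i^\top\Big\|\le\Lambda(t-s)\quad\text{whenever }t-s\ge m_1. \tag{11}$$
*Then*
$$\mathbb E\big\|\mathbb E[\textstyle\sum_iA_iG_i\mid M_m]\big\|^2\le\dfrac{C\Lambda m(S+N)}{\log(m/m_1)}.$$

The posterior given $M$ can be irregular, and a few more bits might reveal much more about the task. The third lemma supplies such bits in advance.

**Lemma 4.5** (The unstored residual). *Assume (H), and let $\eta\to0$ with $\eta N\ge1$. There is side information $W$, generated from $(\vartheta,M)$, such that $g=\vartheta-\mathbb E[\vartheta\mid M,W]$ has the following properties.*

1. *Suppose that $\mathsf I(\vartheta;Y\mid M,W)\le\eta N$. If $B$ is a function of $(M,W,Y)$ with $0\preceq B\preceq I$ and $\operatorname{tr}B\le\eta N$, then $\mathbb E\,g^\top Bg\le6\sqrt\eta$.*
2. *$\langle g,\vartheta\rangle=\|g\|^2+o_{\mathbb P}(1)$ and $\|g\|^2\ge\kappa D(\beta/\kappa)-o_{\mathbb P}(1)$.*

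Appendices B–D prove these lemmas. Appendix A collects three estimates for Gaussian polynomials.

### 4.3 Proof of Proposition 4.2

Take $\eta=C_1(S+N)/(N\log d)$ for a sufficiently large constant $C_1$. Obtain $W$ and $g$ from Lemma 4.5, generating $W$ independently of the block given $(\vartheta,M)$. Put $\mathcal B=(\vartheta,M,W,M')$. Every fixed moment of $\|\vartheta\|$ and $\|g\|$ is bounded, and
$$\mathbb E\,gg^\top\preceq\mathbb E\,\vartheta\vartheta^\top=I/N. \tag{12}$$

**Step 1: a statistic that the memory cannot see.** Fix $j$, and use the notation of Lemma 4.3. The function $c_j=\psi_{u-P_ju}$ does not depend on $x^{(j)}$. For one example define
$$h_j=e\,c_j(x)\,\big\langle g,\Delta_j(x)(x^{(j)}-a\xi/\sigma)\big\rangle, \tag{13}$$
and write $h_{j,i}$ for its value on example $i$. It is centered given $(\vartheta,M,W)$. We claim that
$$\big\|\mathbb E[\textstyle\sum_ih_{j,i}\mid\mathcal B]\big\|_{L^2}^2=o(m). \tag{14}$$

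Generate the examples by Lemma 4.3, independently given $\vartheta$. Set
$$Y=(R_1,\dots,R_m),\qquad \mathcal G=(M,W,Y),\qquad A_i=\tau^{-1/2}e_ic_j(x_i)\Delta_j(x_i),\qquad v=\sum_iA_iG_i.$$
Part 2 of that lemma shows that $\sum_ih_{j,i}$ is the conditional mean of $\langle g,v\rangle$ given $\vartheta,M,W$ and the examples. Hence the two quantities have the same conditional mean given $\mathcal B$.

The vectors $G_i$ are independent of $(\vartheta,\mathcal G)$. Given $\mathcal G$, the matrices $A_i$ are fixed, and $M'$ is the output of an $S$-bit algorithm reading $G_1,\dots,G_m$. Thus $\widehat v=\mathbb E[v\mid\mathcal G,M']$ is unchanged by also conditioning on $\vartheta$, and it is independent of $\vartheta$ given $\mathcal G$. By Jensen's inequality, the left side of (14) is at most
$$\mathbb E\langle g,\widehat v\rangle^2=\mathbb E\big[g^\top\,\mathbb E[\widehat v\widehat v^\top\mid\mathcal G]\,g\big]. \tag{15}$$
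Moreover, $\mathbb E[\widehat v\widehat v^\top\mid\mathcal G]\preceq\sum_iA_iA_i^\top$.

Let $\mathcal E$ be the event that (11) holds with $m_1=\lceil d^{\,p-1/2}\rceil$ and $\Lambda=2\cdot9^p/\tau$. It is determined by $\mathcal G$. By Lemma A.1(1), its complement has probability $d^{-\omega(1)}$, meaning smaller than every inverse power of $d$. By Cauchy–Schwarz, the complement contributes $o(1)$ to (15).

Put
$$B=\frac{\mathbf 1_{\mathcal E}}{\Lambda m}\,\mathbb E[\widehat v\widehat v^\top\mid\mathcal G].$$
Then $0\preceq B\preceq I$, and Lemma 4.4 gives $\operatorname{tr}B\le\eta N$. Comparing the law of the records with $\nu^{\otimes m}$ gives
$$\mathsf I(\vartheta;Y\mid M,W)\le Cm\le\eta N.$$
Lemma 4.5(1) now bounds (15) by $6\Lambda m\sqrt\eta+o(1)$. This proves (14).

**Step 2: summing over groups.** Put
$$\bar h=\frac1p\sum_jh_j,\qquad h=\psi_u(x)\big(\psi_g(x)-\langle g,\vartheta\rangle\xi/\sigma\big).$$
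We claim that
$$\|\bar h-h\|_{L^2}\le C/\sqrt k+o(1). \tag{16}$$

The inner product in (13) equals $\psi_{P_jg}(x)-(g^\top\Delta_j\Delta_j^\top\vartheta)\xi/\sigma$. By Lemma A.1(2) and hypercontractivity, replacing $g^\top\Delta_j\Delta_j^\top\vartheta$ with $\langle g,P_j\vartheta\rangle$ changes $h_j$ by $o(1)$ in $L^2$. The same lemma gives $\|a\|^2=\|P_j\vartheta\|^2+o_{\mathbb P}(1)$, which converges to $\kappa p/k\le1$. Hence $\mathbb P(e=0)\to0$. Since fourth moments are bounded, removing the factor $e$ also costs $o(1)$ in $L^2$.

If $c_j$ were $\psi_u$, then (8) would make the modified sum exactly $h$. The remaining error is $1/p$ times
$$\sum_j\psi_{P_ju}\psi_{P_jg}-\frac\xi\sigma\sum_j\psi_{P_ju}\langle g,P_j\vartheta\rangle. \tag{17}$$
The first sum is $\langle g,\zeta(x)\rangle$, where $\zeta=\sum_j\psi_{P_ju}P_j\psi$. Each coordinate of $\zeta$ has $p$ terms. Since $x$ is independent of $g$, (12) and hypercontractivity give
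$$\mathbb E\langle g,\zeta\rangle^2\le\frac{\mathbb E\|\zeta\|^2}N\le\frac CN\sum_j\|P_ju\|^2\operatorname{rank}P_j\le\frac Ck.$$
The second sum in (17) has $L^2$ norm in $x$ at most
$$\sum_j\|P_ju\|\|P_jg\|\|P_j\vartheta\|\le p\|g\|\max_j\|P_j\vartheta\|.$$
The maximum converges to $\sqrt{\kappa p/k}$ in $L^4$. This proves (16).

**Step 3: removing the invisible part of the score.** Let $\lambda=1/(\sigma^2+\|g\|^2)$. It is bounded and is determined by $\mathcal B$. Given $(\vartheta,M,W)$, the variables $s_i+\lambda\bar h_i$ are independent and centered. Equations (14) and (16) therefore give
$$\sqrt{J_{\rm block}/m}\le\|s+\lambda\bar h\|_{L^2}+o(1)\le\|s+\lambda h\|_{L^2}+C/\sqrt k+o(1). \tag{18}$$
With $\Gamma=\mathbb E[\psi_u^2\psi\psi^\top]$,
$$\|s+\lambda h\|_{L^2}^2=\mathbb E\left[\frac{(1-\lambda\langle g,\vartheta\rangle)^2}{\sigma^2}+\lambda^2g^\top\Gamma g\right].$$
By (12) and Lemma A.1(3),
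$$\mathbb E|g^\top(\Gamma-I)g|\le\operatorname{tr}|\Gamma-I|/N=o(1).$$
Lemma 4.5(2) and the moment bounds let us replace $\langle g,\vartheta\rangle$ by $\|g\|^2$. Hence
$$\|s+\lambda h\|_{L^2}^2=\mathbb E\big[\lambda^2\sigma^2+\lambda^2\|g\|^2\big]+o(1)=\mathbb E\lambda+o(1)\le\frac1{\sigma^2+\kappa D(\beta/\kappa)}+o(1).$$
Squaring (18) completes the proof. □

## 5 ATTAINING THE LAW IN ONE PASS

### 5.1 Averaging residuals

For every polynomial $f$ of degree at most $p$, orthonormality gives
$$\mathbb E_xf(x)K(x,q)=f(q),\qquad \mathbb E_qK(x,q)^2=K(x,x).$$
The variable $K(x,x)$ has mean $N$. Its variance is $O(N^2/d)$, because only $O(d^{2p-1})$ pairs of Hermite polynomials share a coordinate. By Cauchy–Schwarz and hypercontractivity, the unbiased estimator (7) has risk at most
$$\frac1{n'}\mathbb E\Big[\big(\sigma^2+(f_\theta-\widehat f)(x)^2\big)K(x,x)\Big]=(1+o(1))\Big(\sigma^2+\mathbb E\|f_\theta-\widehat f\|_{L^2}^2\Big)\frac N{n'}. \tag{19}$$

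Take $\widehat f=0$ and $n'=n$, and multiply the estimate by $\alpha$. The risk is then at most
$$(1+o(1))\big[(1-\alpha)^2+\alpha^2(1+\sigma^2)N/n\big].$$
The choice $\alpha=n/(n+(1+\sigma^2)N)$ gives (6) and the risk in (5).

Every summand in this section has fourth moment $d^{O(1)}$. Clip it at magnitude $d^{A'}$ and round it to a multiple of $d^{-A'}$. This changes it by at most $d^{-A'+O(1)}$ in $L^2$. For $n\le d^{O(1)}$ and a large constant $A'$, the effect on the risk is negligible, and each running sum occupies $O(\log d)$ bits. This proves the attainability statement in Theorem 3.2.

### 5.2 Learning a codeword within the memory budget

**Proposition 5.1.** *Fix $\beta,\varepsilon,A>0$. There are $\beta'<\beta$ and $C'$ such that, for large $d$ and $C'N\le n\le d^A$, some predictor with at most*
$$\beta'N+C'(1+N^2/n)\log d$$
*bits has risk at most $(\sigma^2+D(\beta)+\varepsilon)N/n$.*

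*Proof.* Fix a small $\delta>0$. By source coding and continuity of $D$, there are $\beta'<\beta$, an integer $r$, and a codebook $\mathcal C\subset\mathbb R^r$ of size at most $2^{\lfloor r\beta'\rfloor}$ such that
$$\mathbb E\operatorname{dist}(T,\mathcal C)^2\le r(D(\beta)+\delta),\qquad T\sim\mu^{\otimes r}.$$
Divide the leading coefficients into words of length $r$, discarding fewer than $r$ leftovers.

Process $b=\lceil N^2/(\delta^2n)\rceil$ words per round, using $\lceil N/\delta\rceil$ fresh examples. Estimate the coefficient of each monomial $x_\alpha$ in these words by averaging $\sqrt N\,y\,x_\alpha$. The estimate is unbiased and has mean squared error at most $C\delta$. At the end of the round, keep the index of the codeword nearest to each estimated word and erase the sums.

If $\widetilde T$ estimates a word $T$, the selected codeword is within $\operatorname{dist}(T,\mathcal C)+2\|\widetilde T-T\|$ of $T$. The stored polynomial thus satisfies
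$$\mathbb E\|f_\theta-\widehat f\|_{L^2}^2\le D(\beta)+C\sqrt\delta+o(1).$$
There are at most $N/b+1$ rounds. They use at most $4\delta n$ examples when $n\ge N/\delta^2$, and the memory never exceeds $\beta'N+O(rb\log d)$ bits. Apply (7) to the remaining examples. For small $\delta$, (19) gives the claim. □

If $n\gg N\log d$, this predictor uses $(\beta'+o(1))N$ bits, which is eventually at most $S$. Together with (3), this proves Theorem 3.1(2).

## 6 STATISTICAL LIMITS AT SHORTER CONTEXTS

With $O(N)$ bits, the construction spends order $N\log d$ examples filling its memory. We now show that this delay is necessary in the Gaussian case. We return to the conditional model of Section 4.1.

**Lemma 6.1** (Slow acquisition). *In the Gaussian case, at every block boundary $t$,*
$$\mathsf I(\vartheta;M_t)\le C_k\frac{t(S+N)}{N\log d}.$$

*Proof.* The logarithmic Sobolev inequality for $\mathcal N(0,I/N)$ bounds relative entropy by $1/(2N)$ times relative Fisher information (Gross, 1975). Applying it to the posterior given $M_t$ yields
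$$\mathsf I(\vartheta;M_t)\le\frac1{2N\sigma^2}\,\mathbb E\big\|\mathbb E[\textstyle\sum_{i\le t}\xi_i\psi(x_i)\mid\vartheta,M_t]\big\|^2.$$
By Lemma 4.1, it suffices to show that each block contributes at most $C_km(S+N)/\log d$ to the expectation.

By (8),
$$\xi_i\psi(x_i)=\frac1p\sum_j\xi_i\Delta_j(x_i)x_i^{(j)}.$$
For each $j$, condition on $\vartheta$, the initial state of the block, its noise variables, and its coordinates outside group $j$. The predictor is then an $S$-bit algorithm reading $G_i=x_i^{(j)}$. Apply Lemma 4.4 with $A_i=\xi_i\Delta_j(x_i)$. Lemma A.1(1) verifies (11), and the exceptional event is negligible as before. Jensen's inequality and the triangle inequality over $j$ finish the proof. □

*Proof of (5).* Since $n=\Omega(N)$, the hypothesis gives $S=o(N\log d)$. Passing to subsequences, we may assume that either $S/N\to0$ or $S=\Omega(N)$. The first case follows from (3). In the second, the hypothesis forces $n(S+N)=o(N^2\log d)$. Lemma 6.1 then gives $\mathsf I(\vartheta;M_t)=o(N)$ at every block boundary. Thus (H) holds with $\beta=0$, and (10) gives (5). □

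*Proof of Corollary 3.3.* Choose $\beta$ with $\sigma^2+4^{-\beta}<v$. Proposition 5.1 gives the upper bound for a sufficiently large $C_0$. Increase $C_0$ so that
$$\frac{1+\sigma^2}{1+(1+\sigma^2)/C_0}>v.$$
If $S^\star=o(N+N^2\log d/n)$ along a subsequence, (5) contradicts the definition of $S^\star$. The last assertion follows from (6). □

At $n/N\to\gamma\in(0,\infty)$, the optimal Gaussian-case risk for $\log d\ll S\ll N\log d$ therefore tends to
$$\frac{1+\sigma^2}{1+\sigma^2+\gamma}.$$
Letting $\sigma\downarrow0$ afterwards gives $1/(1+\gamma)$, the risk of the three-block circuit of Anonymous (2026). The order of limits matters: our lower bounds do not cover exactly noiseless labels.

## 7 CONCLUSION

For one-pass polynomial regression with Gaussian inputs and label noise, we determined the price of predicting without storing the task. With $\beta$ bits per coefficient and $N\log d\ll n\le d^{O(1)}$, the best achievable variance constant is $\sigma^2+D(\beta)$. For Gaussian coefficients and polynomial context lengths $n=\Omega(N)$, any constant-factor improvement on the kernel average needs at least order $N+N^2\log d/n$ bits.

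In this model, a consistent prediction needs very little state, while a statistically efficient one needs enough to describe the whole task. The corresponding laws for noiseless labels and for several passes remain open. So does the exact constant in the crossover regime $nS\asymp N^2\log d$.

## A ESTIMATES FOR GAUSSIAN POLYNOMIALS

Gaussian hypercontractivity states that $\|F\|_{L^r}\le(r-1)^{\ell/2}\|F\|_{L^2}$ for $r\ge2$ and every polynomial $F$ of degree at most $\ell$.

**Lemma A.1.** *The following hold uniformly over groups $j$ and unit vectors $u$.*

1. *Let $w(x,\xi)$ be a fixed polynomial of degree at most $p$ with $\mathbb Ew^2\le1$. With probability $1-d^{-\omega(1)}$, every interval of a block with $t-s\ge d^{\,p-1/2}$ satisfies*
$$\Big\|\sum_{s<i\le t}w(x_i,\xi_i)^2\Delta_j(x_i)\Delta_j(x_i)^\top\Big\|\le2\cdot9^p(t-s).$$
2. *The quantity $\rho(\vartheta)=\sup_{\|v\|\le1}\mathbb E_x\big(v^\top(\Delta_j\Delta_j^\top-P_j)\vartheta\big)^2$ satisfies $\mathbb E\rho(\vartheta)^2\le C/d$.*
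3. *For $\Gamma=\mathbb E[\psi_u^2\psi\psi^\top]$, one has $\operatorname{tr}|\Gamma-I|\le CN/\sqrt d$.*

*Proof.* (1) Hypercontractivity gives $\mathbb E[w^2\|\Delta_j^\top v\|^2]\le9^p\|v\|^2$. The columns of $\Delta_j(x)$ have disjoint supports and squared norms at most $\|x\|^{2p-2}$. Moment bounds therefore show that, with probability $1-d^{-\omega(1)}$, every summand has norm at most $d^{\,p-3/4}$. Replace larger summands by zero.

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite matrices of dimension at most $N$ have norms at most $b$, and their sum has mean of norm at most $t_0$, then the norm of the sum exceeds $2t_0$ with probability at most $N(\mathrm e/4)^{t_0/b}$. Here $t_0/b\ge d^{1/4}$. A union bound over intervals proves the claim.

(2) For $p=1$ we have $\rho=0$. For $p\ge2$, represent $\psi_v$ by the symmetric tensor with entries $v_\alpha/p!$, and let $T_v^{(r)}$ be its $d^r\times d^{p-r}$ flattening. Apply the product formula for Wiener chaos (Nourdin & Peccati, 2012, Chapter 2) to
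$$v^\top\Delta_j\Delta_j^\top\vartheta=\sum_{\ell\in\text{group }j}\partial_\ell\psi_v\,\partial_\ell\psi_\vartheta.$$
Its nonconstant components have orders $2p-2r$ for $1\le r<p$. Up to constants, their coefficient tensors are the symmetrizations of $(T_v^{(r)})^\top E_jT_\vartheta^{(r)}$, where the projection $E_j$ restricts the first index to group $j$. Hence
$$\rho(\vartheta)\le C\sum_{1\le r<p}\|T_\vartheta^{(r)}\|^2.$$

For $T=T_\vartheta^{(r)}$,
$$\mathbb E\|T\|^4\le\sum_{a,a',b,b'}\mathbb E\,T_{ab}T_{a'b}T_{a'b'}T_{ab'}.$$
A term vanishes unless the index set $a\cup b$ equals one of the other three index sets. The three possibilities leave $O(d^{2p-r})$, $O(d^p)$ and $O(d^{p+r})$ terms. Each term is $O(N^{-2})$, so the sum is $O(1/d)$.

(3) The entries of $\Gamma-I$ are $\mathbb E[(\psi_u^2-1)x_\alpha x_{\alpha'}]$, where $\alpha,\alpha'$ are sets of $p$ coordinates. The expansion
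$$x_\alpha x_{\alpha'}=x_{\alpha\triangle\alpha'}\prod_{\ell\in\alpha\cap\alpha'}\big(1+(x_\ell^2-1)\big)$$
has at most $2^p$ Hermite terms, with bounded coefficients. A given nonconstant Hermite polynomial occurs for $O(d^{p-1})$ pairs $(\alpha,\alpha')$, because at most $p-1$ common coordinates remain free. Since $\psi_u^2-1$ is centered, Parseval's identity gives
$$\|\Gamma-I\|_F^2\le Cd^{p-1}\|\psi_u^2-1\|_{L^2}^2\le Cd^{p-1}.$$
Now use $\operatorname{tr}|\Gamma-I|\le\sqrt N\|\Gamma-I\|_F$. □

## B PROOF OF LEMMA 4.3

Write $\psi_\vartheta(x)=f_0+\langle a,x^{(j)}\rangle$. Both $f_0$ and $a$ are determined by $\vartheta$ and the coordinates outside group $j$. Given these and $y$, the vector $x^{(j)}$ is Gaussian with mean and covariance
$$\bar x=\frac{(y-f_0)\,a}{\sigma^2+\|a\|^2},\qquad \Sigma=(I+aa^\top/\sigma^2)^{-1}.$$
If $e=1$, then $\Sigma\succeq2\tau I$. We may therefore generate
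$$x^{(j)}=x^0+e\sqrt\tau\,G,\qquad x^0\sim\mathcal N(\bar x,\Sigma-e\tau I),$$
with an independent standard Gaussian $G$. Let $R$ consist of the outside coordinates, $e$, $y$ and $x^0$. This proves part 1.

When $e=1$, Gaussian regression gives
$$\mathbb E[G\mid\vartheta,x,y]=\sqrt\tau\,\Sigma^{-1}(x^{(j)}-\bar x)=\sqrt\tau\,(x^{(j)}-a\xi/\sigma).$$
This proves part 2.

For part 3, define $\nu$ as follows. The outside coordinates are standard Gaussian, $e$ is a fair bit, $y\sim\mathcal N(0,\sigma^2)$, and $x^0\sim\mathcal N(0,(1-e\tau)I)$ given $e$. In the chain rule for relative entropy, $e$ contributes $\log2$ and $y$ contributes at most $(f_0^2+\|a\|^2)/(2\sigma^2)$.

The two covariances of $x^0$ differ only in direction $a$. Their ratio in that direction lies between $\sigma^2/(2\sigma^2+2\|a\|^2)$ and $1$. Since $\tau\le1/2$, the contribution of $x^0$ is at most
$$\|\bar x\|^2+\tfrac12\log(2+2\|a\|^2/\sigma^2).$$
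Finally, $\mathbb E\|\bar x\|^2\le1$ and $\mathbb E(f_0^2+\|a\|^2)=\mathbb E\|\vartheta\|^2\le1$. □

## C PROOF OF LEMMA 4.4

Use the notation of Lemma 4.1 with $v_i=A_iG_i$. Taking traces in (11), and enlarging short intervals, gives
$$Q(s,t)\le\Lambda N\max\{t-s,m_1\}. \tag{20}$$
Let $L=\lfloor\frac12\log_2(m/m_1)\rfloor$ and $w_\ell=2^\ell m_1$ for $0\le\ell\le L$. Then $w_L\le\sqrt{mm_1}\le m/2$. For $w_L\le t\le m$, put
$$a_\ell(t)=\sqrt{Q(t-w_\ell,t)/w_\ell}.$$

Fix $t$ and $\ell\ge1$. Split the window at $r=t-w_{\ell-1}$, and write $s=t-w_\ell$. The information retained about its older half is
$$\iota_\ell:=\mathsf I(G_{(s,r]};M_s,M_t)=\mathsf H(M_t\mid M_s)-\mathsf H(M_t\mid M_r).$$
These quantities telescope, so $\sum_{\ell=1}^L\iota_\ell\le S$.

The relative entropy of any law from the standard Gaussian is at least half the squared norm of its mean. Together with (11), this gives
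$$\mathbb E\big\|\mathbb E[v_{(s,r]}\mid M_s,M_t]\big\|^2\le\Lambda w_{\ell-1}\cdot2\iota_\ell.$$
Lemma 4.1 bounds the corresponding quantity for the newer half by $Q(r,t)$. Thus
$$a_\ell(t)\le\sqrt{\Lambda\iota_\ell}+a_{\ell-1}(t)/\sqrt2.$$
Take Euclidean norms over $1\le\ell\le L$ and use $a_0(t)^2\le\Lambda N$. After rearranging,
$$\sum_{\ell=1}^La_\ell(t)^2\le C\Lambda(S+N). \tag{21}$$

Now fix $\ell$ and a residue class modulo $w_\ell$. The intervals $(t-w_\ell,t]$, with $t\in[w_L,m]$ in that class, tile $(0,m]$ apart from two end pieces of length at most $w_L$. Apply Lemma 4.1, bound the end pieces by (20), and average over the residue classes. This gives
$$Q(0,m)\le2\Lambda Nw_L+\sum_{t=w_L}^ma_\ell(t)^2.$$
Averaging over $\ell$ and using (21),
$$Q(0,m)\le2\Lambda N\sqrt{mm_1}+C\Lambda m(S+N)/L.$$
Both terms are within the claimed bound. □

## D PROOF OF LEMMA 4.5

**Choice of side information.** For a Euclidean-valued random variable $W$ jointly distributed with $(\vartheta,M)$, put
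$$\Phi(W)=\mathbb E\|\vartheta-\mathbb E[\vartheta\mid M,W]\|^2+\frac{\mathsf I(\vartheta;W\mid M)}{\sqrt\eta\,N}.$$
Choose $W$ within $\sqrt\eta$ of the infimum over all such joint laws. A constant has $\Phi\le1$, so
$$\mathsf I(\vartheta;W\mid M)=o(N). \tag{22}$$
For any further observation $O$, comparing $W$ with $(W,O)$ gives
$$\mathbb E\|\mathbb E[g\mid M,W,O]\|^2\le\sqrt\eta+\frac{\mathsf I(\vartheta;O\mid M,W)}{\sqrt\eta\,N}. \tag{23}$$

**Part 1.** Put $b=\mathbb E\,g^\top Bg$. With an independent standard Gaussian $Z$, take
$$O=(Y,O'),\qquad O'=B^{1/2}g+(\sqrt\eta\,N)^{-1/2}Z.$$
The Gaussian channel bound gives $\mathsf I(\vartheta;O\mid M,W)\le\eta N+b\sqrt\eta N/2$. The right side of (23) is thus at most $2\sqrt\eta+b/2$.

Using $B^{1/2}O'$ as an estimate of $g$ shows that the left side is at least
$$2\mathbb E\langle g,B^{1/2}O'\rangle-\mathbb E\|B^{1/2}O'\|^2=2b-\mathbb E\,g^\top B^2g-\frac{\mathbb E\operatorname{tr}B}{\sqrt\eta\,N}\ge b-\sqrt\eta.$$
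Hence $b\le6\sqrt\eta$.

**Part 2.** Write $\widehat\vartheta=\vartheta-g$. Apply part 1 with constant $Y$, and with $B$ the projection onto the span of $\widehat\vartheta$. Since $\mathbb E\|\widehat\vartheta\|^2\le1$, we obtain $\langle g,\widehat\vartheta\rangle=o_{\mathbb P}(1)$. This is the first assertion.

Suppose that the second fails. Then, for some $\varepsilon>0$ and along a subsequence, the event
$$E=\{\|g\|^2\le\kappa D(\beta/\kappa)-\varepsilon\}$$
has probability at least $\varepsilon$. Let $\mathsf I_E$ denote information under the law conditioned on $E$. For any random variables, the chain rule gives
$$\mathbb P(E)\,\mathsf I_E(X_1;X_2\mid X_3)\le\mathsf I(X_1;X_2\mid X_3)+\log2.$$
Thus (22) implies $\mathsf I_E(\vartheta;W\mid M)=o(N)$. In the first case of (H), $\mathsf I_E(\vartheta;M)\le S\log2$. In the second, the same inequality gives $\mathsf I_E(\vartheta;M)=o(N)$. In both cases,
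$$\mathsf I_E(\vartheta;M,W)\le(\beta\log2+o(1))N. \tag{24}$$

Given $E$, the law of $\vartheta$ has density at most $1/\varepsilon$ relative to its product prior. Marton's inequality (Marton, 1986) couples any law $P$ with a product law $P_0$ on $N'$ coordinates so that the expected number of disagreements is at most $\sqrt{N'\,\mathrm{KL}(P\|P_0)/2}$. Under the conditioned law, we can therefore generate from $\vartheta$ alone a vector $\vartheta'$ that has the prior law and differs in $O(\sqrt N)$ coordinates on average. The coordinates of both vectors have fourth moments $O(N^{-2})$. Cauchy–Schwarz gives
$$\mathbb E_E\|\vartheta-\vartheta'\|^2=O(N^{-1/4}).$$

It follows that
$$\mathbb E_E\|\vartheta'-\widehat\vartheta\|^2\le\kappa D(\beta/\kappa)-\varepsilon+o(1).$$
By data processing, $\mathsf I_E(\vartheta';\widehat\vartheta)$ obeys the bound in (24). Shannon's converse for the $N'$ i.i.d. coordinates of $\sqrt N\vartheta'$ shows that the same error is at least $\kappa D(\beta/\kappa)-o(1)$. This contradiction completes the proof. □
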